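# Counting the Pump: An Optical Receiver That Attains the Quantum Limit of Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a two-mode squeezed vacuum probes a transmittance change, a two-mode squeezer followed by photon counting attains the quantum relative entropy (QRE) in the limit of infinite probe brightness. We ask what is gained by also counting the photons of a squeezer's pump. We add one sum-frequency stage whose pump mode starts in vacuum, is stored for $L$ channel uses, and is then counted. With ideal components, the relative entropy of the counts is within $O(\ln L)$ of $L$ times the QRE. This holds for every positive probe brightness, every positive thermal noise level, and every pair of transmittances in $(0,1)$. The receiver uses no feedback, has the smallest asymptotic detection latency possible with this probe, and attains the second-order term of the quantum Stein lemma. In the weak-tap limit, its advantage over every receiver that measures channel uses separately grows at least logarithmically with the inverse noise level. A cascade with at most $m(m+1)$ stored modes approaches the QRE between any two $m$-mode Gaussian states when the prechange state has full rank.

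## I. Introduction

A tap on an optical link lowers its transmittance, and a monitor should report the drop as early as its false-alarm budget allows. For independent classical observations, the cumulative sum (CUSUM) test has asymptotically optimal latency $\ln\gamma/S$. Here $\gamma$ is the mean time to a false alarm and $S$ is the relative entropy per observation [1,2]. Optimizing over all quantum receivers replaces $S$ by the quantum relative entropy (QRE) [3,4]. The proofs use collective measurements on many copies [5,6], specified by abstract projectors rather than by optical components.

Guha *et al.* [7] showed that squeezing speeds up the detection of added loss. Gong and Guha [8] studied a two-mode squeezed vacuum (TMSV) probe in a thermal-noise channel. Their receiver is a two-mode squeezer (TMS) followed by photon-number-resolving (PNR) detection, and they showed that it attains the QRE as the probe photon number tends to infinity.

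Related receivers have been designed for quantum illumination. The closest to ours is that of Zhuang, Zhang, and Shapiro [9], which combines squeezers, many cycles of sum-frequency generation (SFG), and photon counting. It approaches the optimal symmetric error at low brightness, in an analysis that truncates the interacting modes to one photon. Correlation-to-displacement conversion [10] is also optimal for that task at low brightness. Fully Gaussian measurements, even collective ones, generally fall short of the QRE [11]. We know of no earlier structured optical receiver that attains the QRE of the TMSV outputs at arbitrary brightness and noise.

Our starting point is that a TMS involves three fields. Each photon pair that it removes adds one photon to its pump, and the receivers of [8] discard this record. We show that keeping such a record closes the entire gap to the QRE. The resulting receiver needs one stored mode and one three-wave interaction per channel use. We analyze its exact dynamics, assuming lossless components and ideal detectors. The probe is fixed throughout, and we make no claim that it is the best probe.

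Several ideas come from elsewhere. Reusing one oscillator as an energy store and phase reference is familiar in quantum thermodynamics [12,13]. Our false-alarm bound is a Jarzynski-type inequality [14]. The analysis of the pump combines a classical limit in the spirit of Hepp [15] with a recursion from stochastic approximation [16].

Section II describes the receiver. Section III proves that it attains the QRE and derives its latency and second-order performance. Section IV compares it with receivers that have no quantum memory. Section V treats general Gaussian states. The estimates on the pump dynamics are in the appendices.

## II. QRE of the TMSV state and the pump-counting receiver

The channel has transmittance $\eta_0$ before the change and $\eta_1\ne\eta_0$ after it. Its environment is thermal with mean photon number $\bar n_{\rm B}$. Each use carries the signal mode of a fresh TMSV state with mean photon number $\bar n$, and the receiver holds the idler. We assume

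$$\bar n>0,\qquad \bar n_{\rm B}>0,\qquad 0<\eta_0,\eta_1<1. \tag{1}$$

Let $a,b$ be the received signal and idler modes, and let $\hat S(r)=\exp[r(a^\dagger b^\dagger-ab)]$. For $s=0,1$, the output state is $\hat S(r_s)\tau_s\hat S(r_s)^\dagger$, where $\tau_s$ is a product of thermal states with means $n_{a,s},n_{b,s}$ [8]. Writing $\kappa_s=1+(1+\eta_s)\bar n+(1-\eta_s)\bar n_{\rm B}$, we have

$$
\begin{gathered}
\nu_s=\sqrt{\kappa_s^2-4\eta_s\bar n(\bar n+1)},\qquad \cosh 2r_s=\kappa_s/\nu_s,\\
n_{a,s},\,n_{b,s}=\tfrac12\left[\nu_s-1\pm(1-\eta_s)(\bar n_{\rm B}-\bar n)\right].
\end{gathered}\tag{2}
$$

Both means are positive, since

$$
\begin{aligned}
n_{a,s}(n_{b,s}+1)&=(1-\eta_s)\bar n_{\rm B}(\bar n+1),\\
n_{b,s}(n_{a,s}+1)&=(1-\eta_s)\bar n(\bar n_{\rm B}+1).
\end{aligned}\tag{3}
$$

Adding one photon to each mode multiplies a Fock probability of $\tau_s$ by $e^{-\omega_s}$, where

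$$\omega_s=\ln(1+1/n_{a,s})+\ln(1+1/n_{b,s}).$$

As in [8], the receiver first applies $\hat S(-r_0)$. Up to a phase shift of $\pi$ on $a$, which does not affect the count statistics below, the two states become

$$\sigma=\tau_0,\qquad \rho=\hat S(\theta)\tau_1\hat S(\theta)^\dagger,\qquad \theta=|r_1-r_0|>0.$$

Each mode of $\rho$ has on average $W=\nu_1\sinh^2\theta$ more photons than the same mode of $\tau_1$. The QRE is therefore

$$D=D(\rho\|\sigma)=D(\tau_1\|\tau_0)+\omega_0W. \tag{4}$$

We write $V=\operatorname{Tr}\rho(\ln\rho-\ln\sigma)^2-D^2$ for the relative entropy variance.

*The receiver.* Each block of $L$ channel uses is processed as follows.

1. Prepare a pump mode $c$ in vacuum.
2. At use $t=1,\dots,L$, apply $\hat S(-r_0)$ to the incoming pair $a_t,b_t$, followed by the SFG unitary
$$U_t=\exp\left[g_t\left(c^\dagger a_tb_t-c\,a_t^\dagger b_t^\dagger\right)\right]. \tag{5}$$
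Count the photons in $a_t$ and $b_t$, and keep $c$.
3. After use $L$, count the photons in $c$.

The couplings are fixed in advance:

$$g_t=G/\sqrt t\quad(t\ge t_0),\qquad g_t=0\quad(t<t_0). \tag{6}$$

Here $G>0$, and $t_0\ge1$ is any fixed integer. A large $t_0$ makes all couplings as weak as desired.

Let $\mathbf k$ be the list of $2L$ signal and idler counts, and let $K$ be the pump count. Write $\tau_s(\mathbf k)$ for the probability of $\mathbf k$ in $\tau_s^{\otimes L}$. The decision statistic is

$$Z=\ln\frac{\tau_1(\mathbf k)}{\tau_0(\mathbf k)}+\omega_0K-\ln[(K+1)(K+2)]. \tag{7}$$

It depends only on the total count of each of the three detectors.

The design has a simple interpretation. A TMS can diagonalize either $\sigma$ or $\rho$ in the Fock basis, but not both. After the change, the stored field grows to amplitude about $\sqrt{Wt}$. For $G=\theta/\sqrt W$, the unitary $U_t$ then acts like $\hat S(-\theta)$, so $\mathbf k$ approximately reveals the eigenvalue of $\rho^{\otimes L}$. The pump count says how many pairs were removed, so the same record also reveals the eigenvalue of $\sigma^{\otimes L}$, exactly.

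## III. Attainment of the QRE for the TMSV state

### A. Relative entropy of the counts

We first state the main result, then identify the property of the pump that it requires, and then deduce the result from that property.

Let $P_0,P_1$ be the pre- and postchange distributions of $(\mathbf k,K)$, with expectations $\mathbb E_0,\mathbb E_1$. Let $S_L=D(P_1\|P_0)$. Constants $C$, and those implicit in estimates in $L$ or $\gamma$, may depend on the parameters in (1), on $G$, and on $t_0$.

**Theorem 1.** *Assume (1) and set $G=\theta/\sqrt W$. For all $L\ge2$, we have $\mathbb E_0e^Z\le1$ and*

$$LD-C\ln L\le\mathbb E_1Z\le S_L\le LD. \tag{8}$$

*Moreover, under $P_1$ the statistic $Z$ can be coupled to a random variable $\ell$ such that*

$$\mathbb E_1|Z-\ell|\le C\ln L, \tag{9}$$

*where $\ell$ is distributed as a sum of $L$ independent copies of a fixed random variable with mean $D$ and variance $V$.*

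The following lemma, proved in Appendix B, says that the pump collects almost all of the excess pairs.

**Lemma 1.** *For $G>0$, let $x_G$ be the unique positive root of $x^2=G^2\nu_1\sinh x\,\sinh(2\theta-x)$. Then*

$$\mathbb E_1K=L\left[W-\nu_1\sinh^2(\theta-x_G)\right]+O(\sqrt L).$$

*If $G=\theta/\sqrt W$, then $x_G=\theta$ and $\mathbb E_1K=LW+O(\ln L)$.*

*Proof of Theorem 1.* Counting a pair commutes with all later interactions, so we may postpone every measurement until after $U=U_L\cdots U_1$. This unitary conserves

$$c^\dagger c+\sum_ta_t^\dagger a_t\qquad\text{and}\qquad c^\dagger c+\sum_tb_t^\dagger b_t. \tag{10}$$

Hence a Fock input $|\mathbf y,0\rangle$ can produce $(\mathbf k,K)$ only if $\tau_0(\mathbf y)=\tau_0(\mathbf k)e^{-\omega_0K}$. Bessel's inequality gives

$$P_0(\mathbf k,K)=\sum_{\mathbf y}\tau_0(\mathbf y)\,|\langle\mathbf k,K|U|\mathbf y,0\rangle|^2\le\tau_0(\mathbf k)e^{-\omega_0K}. \tag{11}$$

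Since $\sum_{K\ge0}[(K+1)(K+2)]^{-1}=1$, we obtain $\mathbb E_0e^Z\le1$. The Gibbs variational inequality then gives $\mathbb E_1Z\le S_L$, and data processing gives $S_L\le LD$.

For the remaining inequality in (8),

$$
\mathbb E_1\!\left[\ln\frac{\tau_1(\mathbf k)}{\tau_0(\mathbf k)}+\omega_0K\right]
=LD(\tau_1\|\tau_0)+(\omega_0-\omega_1)(LW-\mathbb E_1K)+\omega_0\mathbb E_1K, \tag{12}
$$

and so

$$\mathbb E_1Z\ge LD-\omega_1(LW-\mathbb E_1K)-2\ln(\mathbb E_1K+2). \tag{13}$$

Equation (12) holds because $\ln\tau_s(\mathbf k)$ is affine in the total signal and idler counts. By (10), their means are $Ln_{a,1}+LW-\mathbb E_1K$ and $Ln_{b,1}+LW-\mathbb E_1K$. Equation (13) uses (4) and Jensen's inequality. Lemma 1 now yields (8).

To prove (9), prepare $\rho^{\otimes L}$ by drawing $\mathbf y$ with probability $\tau_1(\mathbf y)$ and sending $|\psi_{\mathbf y}\rangle=\hat S(\theta)^{\otimes L}|\mathbf y\rangle$. Define

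$$\ell=\ln\tau_1(\mathbf y)-\ln\tau_0(\mathbf k)+\omega_0K.$$

The last two terms form a function of the conserved quantities (10). Given $\mathbf y$, they therefore have the distribution of the observable $-\ln\sigma^{\otimes L}$ in $|\psi_{\mathbf y}\rangle$. Thus $\ell$ is distributed as a sum of $L$ independent copies of $\ln[\tau_1(y)/\tau_0(y')]$, where $(y,y')$ has probability $\tau_1(y)|\langle y'|\hat S(\theta)|y\rangle|^2$. This is the Nussbaum–Szkoła log-likelihood ratio [17], whose mean is $D$ and whose variance is $V$.

The vectors $|\psi_{\mathbf y}\rangle$ are orthonormal, so

$$\mathbb E_1e^{Z-\ell}=\sum_{\mathbf k,K}\frac{\tau_1(\mathbf k)}{(K+1)(K+2)}\sum_{\mathbf y}|\langle\mathbf k,K|U|\psi_{\mathbf y},0\rangle|^2\le1.$$

It follows that $\mathbb E_1(Z-\ell)_+\le1$. Hence $\mathbb E_1|Z-\ell|\le2+LD-\mathbb E_1Z$, and (9) follows from (8). ∎

### B. Change-detection latency

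Let $Z_i$ be the statistic of block $i$. We set $f_0=0$, update $f_i=\max\{f_{i-1}+Z_i,0\}$, and raise an alarm when $f_i\ge\ln\gamma$. Latency means the expected number of channel uses from the change to the alarm, maximized over change times and prechange histories [2].

**Corollary 1.** *In the setting of Theorem 1, take $L=\lceil\sqrt{\ln\gamma\,\ln\ln\gamma}\,\rceil$. The mean time to a false alarm is at least $\gamma$. As $\gamma\to\infty$, the latency is at most*

$$\frac{\ln\gamma}{D}+O\!\left(\sqrt{\ln\gamma\,\ln\ln\gamma}\right). \tag{14}$$

Every receiver for these states with mean false-alarm time at least $\gamma$ has latency at least $(1-o(1))\ln\gamma/D$ [4, Theorem 2]. The leading term of (14) is therefore optimal.

*Proof.* Blocks are independent because each starts with a fresh pump. Without a change, $\exp(Z_1+\dots+Z_i)$ is a nonnegative supermartingale, so it reaches $\gamma$ with probability at most $1/\gamma$. By [2, Theorem 2], the associated CUSUM test has mean false-alarm time at least $\gamma$ blocks.

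After a change, a new block begins within $L$ uses, and $f_i\ge0$ at that time. The mean overshoot of the subsequent random walk is at most $\mathbb E_1Z_+^2/\mathbb E_1Z$ [18]. Wald's identity bounds the latency by

$$L+\frac{L\ln\gamma}{\mathbb E_1Z}+\frac{L\,\mathbb E_1Z_+^2}{(\mathbb E_1Z)^2}.$$

Equations (7) and (10) give $\mathbb E_1Z^2=O(L^2)$. By (8), the bound is $\ln\gamma/D+O(L+\ln\gamma\,\ln L/L)$, which gives (14). ∎

### C. Second-order performance

Let $\Phi$ be the standard normal distribution function. Among all tests on $L$ copies with miss probability at most $\varepsilon\in(0,1)$, the smallest false-alarm probability is

$$\exp\left[-LD-\sqrt{LV}\,\Phi^{-1}(\varepsilon)+o(\sqrt L)\right].$$

This is the second-order quantum Stein lemma [19]; see [20] for infinite dimensions and Gaussian states. The receiver attains both terms.

**Corollary 2.** *In the setting of Theorem 1, decide for $\rho$ when $Z\ge z_L=LD+\sqrt{LV}\,\Phi^{-1}(\varepsilon)$. The false-alarm probability is at most $e^{-z_L}$, and the miss probability tends to $\varepsilon$ as $L\to\infty$.*

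*Proof.* The first claim is Markov's inequality for $e^Z$. By (9) and the central limit theorem, $(Z-LD)/\sqrt{LV}$ is asymptotically standard normal under $P_1$. ∎

## IV. Comparison of receivers

### A. Advantage over receivers without quantum memory

Let $S_{\rm sep}$ be the supremum of the relative entropy over all measurements of one signal–idler pair. By the chain rule, it also bounds the relative entropy per use when each measurement is chosen from earlier outcomes. This class includes all the TMSV receivers of [8].

We consider weak taps, $\delta=\eta_1-\eta_0\to0$. Dots denote derivatives of the quantities in (2) with respect to transmittance at $\eta_0$. Set

$$I=\sum_{i=a,b}\frac{\dot n_i^2}{n_{i,0}(n_{i,0}+1)}.$$

**Proposition 1.** *For fixed $\bar n$, $\bar n_{\rm B}$, and $\eta_0$ satisfying (1),*

$$\liminf_{\delta\to0}\ \lim_{L\to\infty}\frac{S_L}{L\,S_{\rm sep}}\ \ge\ \frac{I+2\omega_0\nu_0\dot r^2}{I+4\tanh(\omega_0/2)\,\nu_0\dot r^2}, \tag{15}$$

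*where $S_L$ refers to the receiver of Theorem 1. As $\bar n_{\rm B}\to0$, the right side equals*

$$\frac{(1-\eta_0)(\bar n+1)}{2[1+(1-\eta_0)\bar n]}\,\ln\frac1{\bar n_{\rm B}}+O(1). \tag{16}$$

The proof is in Appendix C. The right side of (15) is the ratio of the Kubo–Mori Fisher information to the usual quantum Fisher information. The gap between these quantities is well known [21], and Theorem 1 shows that one stored mode recovers it.

For $\eta_0=0.9$ and $\bar n_{\rm B}=10^{-5}$, the right side of (15) is about $3.3$ at $\bar n=5$ and $5.7$ at $\bar n=400$. This is consistent with [8], where the limits of high brightness and low noise are taken at a fixed tap strength.

### B. Unknown tap strength

For any $G>0$, Lemma 1 and (13) give

$$\liminf_{L\to\infty}S_L/L\ge D-\omega_1\nu_1\sinh^2(\theta-x_G). \tag{17}$$

Choose $G=1/\sqrt{\nu_0}$, which does not depend on $\eta_1$. Since $0<x_G<2\theta=O(|\delta|)$, the equation for $x_G$ reads

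$$x_G=(1+O(\delta))(2\theta-x_G).$$

Thus $x_G-\theta=O(\delta^2)$. The loss in (17) is $O(\delta^4)$, whereas $D$ has order $\delta^2$. One optical setting is therefore asymptotically optimal for all weak taps. The value of $\eta_1$ enters only the classical processing of the three totals.

## V. Extension to general Gaussian states

We call a *mixer* a unitary

$$\exp\left(\bar g\,c^\dagger A-g\,cA^\dagger\right),\qquad A\in\{a_i,\ \ a_ia_l,\ \ a_i^\dagger a_l\ (i\ne l)\}, \tag{18}$$

where $c$ is a stored mode and the $a_i$ are received modes. The first choice is a beam splitter. The others are three-wave mixers, with $a_i^2$ describing second-harmonic generation.

**Theorem 2.** *Let $\rho,\sigma$ be $m$-mode Gaussian states, with $\sigma$ of full rank, and let $\varepsilon>0$. For each block length $L$, there is a receiver with the following structure:*

- *Each copy passes through a fixed Gaussian unitary and $p\le m(m+1)$ mixers, and its photons are then counted.*
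- *Each mixer has one stored mode, prepared in a coherent state and counted at the end of the block.*
- *All couplings are fixed in advance.*

*The relative entropy of its counts is at least $L[D(\rho\|\sigma)-\varepsilon]-C\sqrt L$, where $C$ depends only on $\rho,\sigma,\varepsilon$.*

Classical tests on successive long blocks thus come arbitrarily close to the quantum Stein exponent and to the optimal latency coefficient. We do not claim second-order optimality in this generality.

*Proof.* Choose the fixed Gaussian unitary so that $\sigma\propto\exp(-\sum_i\beta_iN_i)$, where $N_i=a_i^\dagger a_i$ and $0<\beta_i<\infty$.

By the Williamson and Bloch–Messiah decompositions [22] and the decomposition of interferometers [23], $\rho$ can be mapped to a product $\tau$ of thermal or vacuum states. The circuit consists, in order, of $m$ displacements, $m(m-1)/2$ beam splitters, $m$ single-mode squeezers, and $m(m-1)/2$ further beam splitters. Phase shifters can be commuted to the end, where they leave $\tau$ invariant. After trivial factors are dropped, factor $j$ is $\exp(\bar\xi_jA_j-\xi_jA_j^\dagger)$, with $\xi_j\ne0$ and $A_j$ as in (18).

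Define $d_{ij}$ by $[N_i,A_j]=-d_{ij}A_j$. Let $F_j(\xi)$ be the time average of $\langle A_j\rangle$ during factor $j$, as in (A1) below, and set $w_j=2\operatorname{Re}[\bar\xi_jF_j(\xi)]$. The Heisenberg equation shows that factor $j$ lowers $\langle N_i\rangle$ by $d_{ij}w_j$.

We can arrange that every $w_j\ge0$:

- Each displacement removes a mean field, so it lowers the photon number.
- The state after the squeezers is a passive transform of $\tau$ and has $\langle a_i^2\rangle=0$. Undoing a squeezer on such a state raises the photon number, so the squeezer lowers it.
- For a beam splitter, replacing $(A_j,\xi_j)$ by $(A_j^\dagger,-\bar\xi_j)$ preserves the unitary and reverses the sign of $w_j$.

Fix $\alpha>0$, and let $\phi_j$ solve

$$\phi_j'=\bar\xi_jF_j(\xi)/\bar\phi_j,\qquad\phi_j(0)=\alpha.$$

The solution is smooth on $[0,1]$ because $|\phi_j(s)|^2=\alpha^2+w_js\ge\alpha^2$. Replace factor $j$ by a mixer whose stored mode $c_j$ starts in the coherent state $|\alpha\sqrt L\rangle$ and whose coupling at use $t$ is

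$$g_j(t)=\frac{\xi_j}{\sqrt L\,\phi_j((t-1)/L)}. \tag{19}$$

Appendix B shows that the final counts of the stored modes satisfy

$$\mathbb E_1K_j=L(\alpha^2+w_j)+O(\sqrt L). \tag{20}$$

For each $i$, the block unitary conserves $\sum_tN_{i,t}+\sum_jd_{ij}c_j^\dagger c_j$. By (20), the mean total count in received mode $i$ is therefore $L\operatorname{Tr}\tau N_i+O(\sqrt L)$.

Let $\Omega_j=\sum_i\beta_id_{ij}$ and $H_c=\sum_j\Omega_jc_j^\dagger c_j$, and let $|\chi\rangle$ be the initial stored state. The observable $-\ln\sigma^{\otimes L}+H_c$ is conserved, so

$$\sigma(\mathbf y)\,|\langle\mathbf k,\mathbf K|U|\mathbf y,\chi\rangle|^2=\sigma(\mathbf k)e^{-\sum_j\Omega_jK_j}\,|\langle\mathbf k,\mathbf K|Ue^{H_c/2}|\mathbf y,\chi\rangle|^2.$$

Summing over $\mathbf y$ as in (11) gives

$$P_0(\mathbf k,\mathbf K)\le\sigma(\mathbf k)\exp\sum_j\left[-\Omega_jK_j+\alpha^2L(e^{\Omega_j}-1)\right].$$

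Hence, for any full-rank product thermal state $\tau'$, the statistic

$$Z=\ln\frac{\tau'(\mathbf k)}{\sigma(\mathbf k)}+\sum_j\left\{\Omega_jK_j-\alpha^2L(e^{\Omega_j}-1)-\ln[(K_j+1)(K_j+2)]\right\}$$

satisfies $\mathbb E_0e^Z\le1$. The relative entropy of the counts is then at least $\mathbb E_1Z$. The conservation laws and (20) give

$$\mathbb E_1Z=L\Big[\operatorname{Tr}\tau\ln\tau'-\operatorname{Tr}\rho\ln\sigma-\alpha^2\sum_j(e^{\Omega_j}-1-\Omega_j)\Big]+O(\sqrt L).$$

As $\tau'\to\tau$ and $\alpha\to0$, the bracket tends to $D(\rho\|\sigma)$, because $\rho$ and $\tau$ have the same entropy. ∎

## VI. Conclusion

We showed that one stored sum-frequency mode and photon counting attain the QRE of the TMSV transmittance monitor at every positive brightness and noise level. The pump builds up from vacuum, needs no feedback, and costs only $O(\ln L)$ in relative entropy per block. The same principle gives an explicit receiver for any pair of Gaussian states with a full-rank prechange state.

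Our results are asymptotic and assume ideal devices. The constants are not claimed to be uniform as the tap strength or the noise tends to zero. It remains open how much loss the stored mode can tolerate, and whether a fixed coupling to a continuously counted leaky cavity can replace the schedule (6).

## Appendix A: Evolution of the stored modes

### 1. One channel use

Let the received modes be in a Gaussian state $\rho$, independent of the stored modes $c_1,\dots,c_p$. Mixer $j$ acts during the time interval $s\in[j-1,j]$, with generator

$$\Gamma_j=\bar g_jc_j^\dagger A_j-g_jc_jA_j^\dagger.$$

For $x\in\mathbb C^p$, let $T(s,x)$ be the Gaussian evolution generated instead by $\Gamma_j^x=\bar x_jA_j-x_jA_j^\dagger$. Define

$$F_j(x)=\int_{j-1}^j\operatorname{Tr}\left[\rho\,T(s,x)^\dagger A_jT(s,x)\right]ds. \tag{A1}$$

Conjugation by $T$ solves a linear differential equation on the finite-dimensional space of polynomials of degree at most two in the received mode operators. The coefficients of this equation are linear in $x,\bar x$. Thus its propagators, the functions $F_j$, and their derivatives of any fixed order are bounded by $Ce^{C|x|}$.

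With $|z\rangle$ a coherent state of the stored modes, define

$$\operatorname{Op}(f)=\int f(g_1z_1,\dots,g_pz_p)\,|z\rangle\langle z|\,\frac{d^{2p}z}{\pi^p}.$$

Let $\mathsf Ef$ and $\mathsf E'f$ be its expectations before and after the use. These are ordinary averages over the Husimi distribution of the stored modes, in the variables $x_j=g_jz_j$. We write $\partial_j=\partial/\partial x_j$ and $\bar\partial_j=\partial/\partial\bar x_j$.

**Lemma 2.** *Let $N_c=\sum_jc_j^\dagger c_j$. Suppose that $0<h\le1$, $|g_j|^2\le Mh$, and initially $\langle e^{\mu hN_c}\rangle\le M$, where $M,\mu>0$. Let $f$ be real and smooth, with derivatives of orders zero through two bounded by $Me^{M|x|}$. Then*

$$\mathsf E'f-\mathsf Ef=\sum_j|g_j|^2\,\mathsf E\left[2\operatorname{Re}(F_j\partial_jf)\right]+O(h^2). \tag{A2}$$

*The implicit constant depends only on $M,\mu,\rho$, and the list $A_1,\dots,A_p$.*

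*Proof. Moment bounds.* Let $N_{\rm tot}$ count all photons, and let $N=1+\sum_ia_i^\dagger a_i$. For the three choices in (18), mixer $j$ conserves, respectively,

$$Q_j=N_{\rm tot},\qquad Q_j=N_{\rm tot}+c_j^\dagger c_j,\qquad Q_j=N_{\rm tot}+a_l^\dagger a_l.$$

In each case $N_{\rm tot}\le Q_j\le2N_{\rm tot}$. The eigenspaces of $Q_j$ are finite dimensional, so the mixer is a well-defined unitary.

A Gaussian state has a finite exponential moment of its photon number. After decreasing $\mu$ if necessary, conservation of the $Q_j$ gives

$$\langle e^{2^{-p}\mu hN_{\rm tot}}\rangle_s\le C\qquad(0\le s\le p). \tag{A3}$$

For one mode and $\lambda<1$,

$$\int e^{\lambda|z|^2}|z\rangle\langle z|\,\frac{d^2z}{\pi}=(1-\lambda)^{-c^\dagger c-1}. \tag{A4}$$

Hence $\langle\operatorname{Op}(e^{\mu'|x|^2})\rangle_s\le C$ for some $\mu'>0$ independent of $h$.

On an eigenspace of $Q_j$, the generator $\Gamma_j$ links each Fock vector to at most two others. It changes $N$ by at most two, and its matrix elements are at most $C\sqrt{hQ_j}\,N$ in modulus. Therefore $[N^k,\Gamma_j]\le C_k\sqrt{hQ_j}\,N^k$. For $0\le s\le1$, Grönwall's inequality gives

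$$e^{-s\Gamma_j}N^ke^{s\Gamma_j}\le N^ke^{C_k\sqrt{hQ_j}}\le\tfrac12\left(N^{2k}+e^{2C_k\sqrt{hQ_j}}\right).$$

By (A3) and induction on $j$, each moment of $N$ is bounded throughout the use, uniformly in $h$.

Let $|\varphi(x)|\le Ce^{C|x|}$, and let $Y$ be a fixed polynomial of degree at most four in the received mode operators. The Cauchy–Schwarz inequality now yields

$$|\langle\operatorname{Op}(\varphi)Y\rangle_s|\le\langle\operatorname{Op}(|\varphi|^2)\rangle_s^{1/2}\,\langle Y^\dagger Y\rangle_s^{1/2}\le C. \tag{A5}$$

For fixed $h$, all operators used below are bounded relative to $e^{\lambda N_{\rm tot}}$ for every $\lambda>0$. Thus (A3) justifies the differentiations.

*An exact commutator.* For $X_j=g_jc_j$, the coherent-state eigenvalue equation and integration by parts give

$$
\begin{aligned}
X_j\operatorname{Op}(f)&=\operatorname{Op}(x_jf), & \operatorname{Op}(f)X_j^\dagger&=\operatorname{Op}(\bar x_jf),\\
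[X_j,\operatorname{Op}(f)]&=|g_j|^2\operatorname{Op}(\bar\partial_jf), & [\operatorname{Op}(f),X_j^\dagger]&=|g_j|^2\operatorname{Op}(\partial_jf).
\end{aligned}
$$

Let $B(x)$ be a polynomial of degree at most two in the received mode operators, and apply $\operatorname{Op}$ to its coefficients. Then

$$[\operatorname{Op}(B),\Gamma_j]=\operatorname{Op}([B,\Gamma_j^x])+|g_j|^2\operatorname{Op}\!\left(A_j\partial_jB+(\bar\partial_jB)A_j^\dagger\right). \tag{A6}$$

Taking $B=f$ and integrating the Heisenberg equation gives

$$\mathsf E'f-\mathsf Ef=\sum_j|g_j|^2\int_{j-1}^j\langle\operatorname{Op}(B_j)\rangle_s\,ds,\qquad B_j=(\partial_jf)A_j+(\bar\partial_jf)A_j^\dagger. \tag{A7}$$

*Comparison with the Gaussian evolution.* Fix $j$ and $s$. For $0\le s'\le s$, put

$$B^{(s')}=T(s',x)\,T(s,x)^\dagger B_j\,T(s,x)\,T(s',x)^\dagger.$$

While mixer $i$ acts, $\partial_{s'}B^{(s')}=-[B^{(s')},\Gamma_i^x]$. In the derivative of $\langle\operatorname{Op}(B^{(s')})\rangle_{s'}$, this cancels the first term of (A6). The remaining term is $O(h)$ by (A5). The state at time zero is a product, so

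$$\langle\operatorname{Op}(B_j)\rangle_s=\mathsf E\operatorname{Tr}\left[\rho\,T(s,x)^\dagger B_j(x)T(s,x)\right]+O(h).$$

Substitution into (A7) proves (A2). ∎

### 2. Many channel uses

Different mixers acting on different copies commute. The first $t$ uses can therefore be regrouped into $p$ stages, where stage $j$ applies mixer $j$ to all $t$ copies in order. Each stage conserves a quantity between the total photon number and twice that number. For small $\lambda>0$ and arbitrary couplings,

$$\langle e^{\lambda N_c}\rangle_{\text{after }t\text{ uses}}\le\langle e^{2^p\lambda N_c}\rangle_{\rm initial}\left(\operatorname{Tr}\rho\,e^{2^p\lambda N}\right)^t. \tag{A8}$$

The receiver has no feedback, so counting earlier copies does not alter the averaged state of the stored modes.

## Appendix B: Mean pump counts

### 1. TMSV input state

We prove Lemma 1. Here $p=1$ and $A=ab$. Write $x=u+iv$.

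*The drift.* Let $J(s,x)$ be the mean of $a^\dagger a+b^\dagger b+1$ under the evolution $T(s,x)$. The Heisenberg equations are

$$\partial_s\langle ab\rangle=-xJ,\qquad\partial_sJ=-4\operatorname{Re}(\bar x\langle ab\rangle).$$

The initial values are $\langle ab\rangle=\tfrac12\nu_1\sinh2\theta$ and $J=\nu_1\cosh2\theta$. Solving gives

$$J(s,x)=\nu_1\left[\cosh2\theta\,\cosh(2|x|s)-\frac u{|x|}\sinh2\theta\,\sinh(2|x|s)\right]\ge\nu_1, \tag{B1}$$

$$F(x)=\tfrac12\nu_1\sinh2\theta-x\int_0^1(1-s)J(s,x)\,ds. \tag{B2}$$

In particular, $v\operatorname{Im}F(x)\le-\nu_1v^2/2$. On the real axis,

$$F(u)=\frac{\nu_1}2\int_0^1\sinh(2\theta-2us)\,ds,\qquad\text{so}\qquad F'(u)\le-\frac{\nu_1}2.$$

The mean number of pairs removed by $T(1,x)$ is

$$w(x)=2\operatorname{Re}[\bar xF(x)]=\tfrac12[J(0,x)-J(1,x)].$$

By (B1), $w$ attains its global maximum $W$ at $x=\theta$. For real arguments,

$$w(u)=W-\nu_1\sinh^2(\theta-u)=\nu_1\sinh u\,\sinh(2\theta-u).$$

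Set $\mathcal V(x)=G^2F(x)-x/2$ and $q=G^2\nu_1/2$. On the real axis, $\mathcal V(0)>0$ and $\mathcal V'\le-(\tfrac12+q)$. Thus $\mathcal V$ has exactly one real zero, which is positive. For $u>0$, the equation $\mathcal V(u)=0$ is equivalent to $u^2=G^2w(u)$, so this zero is $x_G$. Moreover,

$$(u-x_G)\mathcal V(u)\le-(\tfrac12+q)(u-x_G)^2,\qquad v\operatorname{Im}\mathcal V(x)\le-(\tfrac12+q)v^2. \tag{B3}$$

*Tail bounds.* For $t\ge t_0$, let $\mathsf E_t$ be the Husimi average just before use $t$, in the variable $x=Gz/\sqrt t$. Equation (A8) gives $\langle e^{\lambda N_c}\rangle\le e^{Ct}$. By Jensen's inequality, Lemma 2 applies with $h=1/t$ and constants independent of $t$.

Equation (A4) also gives $\mathsf E_te^{\lambda't|x|^2}\le e^{C't}$ for some $\lambda'>0$. By Markov's inequality, there is a fixed $R>x_G$ such that $|x|>R$ has probability at most $e^{-2t}$. The Cauchy–Schwarz inequality then gives, for each $M$,

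$$\mathsf E_t\left[e^{M|x|}\mathbf 1_{|x|>R}\right]\le C_Me^{-t}. \tag{B4}$$

*Convergence of the pump.* On the disk $|x|\le R$, smoothness gives $|\operatorname{Re}\mathcal V(x)-\mathcal V(u)|\le C_R|v|$. Take

$$f(x)=(u-x_G)^2+\Lambda v^2,\qquad\Lambda=\max\{1,(C_R/q)^2\}.$$

Regarding $\mathcal V$ as a planar vector field, (B3) implies on this disk that

$$\nabla f\cdot\mathcal V\le-(1+2q)f+2C_R|u-x_G||v|\le-(1+q)f. \tag{B5}$$

Between uses, the variable $x$ is multiplied by $\sqrt{t/(t+1)}=1-1/(2t)+O(t^{-2})$. Applying Lemma 2 to $f$ and to $x\cdot\nabla f$, and then using (B4) and (B5), gives

$$
\begin{aligned}
\mathsf E_{t+1}f&=\mathsf E_tf+\frac1t\,\mathsf E_t[\nabla f\cdot\mathcal V]+O(t^{-2})\\
&\le\left(1-\frac{1+q}t\right)\mathsf E_tf+\frac C{t^2}.
\end{aligned}
$$

The sequence $e_t=t\,\mathsf E_tf$ therefore satisfies $e_{t+1}\le(1-q/t)e_t+2C/t$. For $t>q$, this gives $e_{t+1}\le\max\{e_t,2C/q\}$. Hence

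$$\mathsf E_t|x-x_G|^2=O(1/t). \tag{B6}$$

*The pump count.* The Husimi mean of $|z|^2$ is $\langle c^\dagger c\rangle+1$. By (B6),

$$\mathbb E_1K+1=\frac{L+1}{G^2}\,\mathsf E_{L+1}|x|^2=Lw(x_G)+O(\sqrt L).$$

This is the first claim of Lemma 1.

If $G=\theta/\sqrt W$, then $\theta^2=G^2w(\theta)$, so $x_G=\theta$. Lemma 2 applied to $|x|^2$ shows that use $t$ adds $\mathsf E_tw+O(1/t)$ photons to the pump on average. Since $\theta$ maximizes the smooth function $w$, we have $0\le W-w(x)\le C|x-\theta|^2$ on the disk. By (B4) and (B6), the mean gain is $W+O(1/t)$. Summing over $t_0\le t\le L$ proves the second claim. ∎

### 2. General Gaussian states

We prove (20). Let $\mathsf E_t$ now use the variables $x_j=g_j(t)z_j$, with couplings (19). The coherent initial state and (A8) give $\langle e^{\lambda N_c}\rangle\le e^{CL}$ throughout the block. Thus Lemma 2 applies with $h=1/L$, and (B4) holds for a suitable $R>|\xi|$ with $e^{-L}$ in place of $e^{-t}$.

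With $\phi_j$ evaluated at $(t-1)/L$,

$$\frac{g_j(t+1)}{g_j(t)}=1-\frac{\bar\xi_jF_j(\xi)}{L|\phi_j|^2}+O(L^{-2}).$$

For $f=|x-\xi|^2$, Lemma 2 and this rescaling give

$$\mathsf E_{t+1}f=\mathsf E_tf+\frac1L\,\mathsf E_t[\nabla f\cdot\mathcal V]+O(L^{-2}),\qquad
\mathcal V_j(x)=\frac{|\xi_j|^2F_j(x)-\bar\xi_jF_j(\xi)x_j}{|\phi_j|^2}.$$

The field $\mathcal V$ vanishes at $\xi$ and is Lipschitz on $|x|\le R$, uniformly in $t$ and $L$. Together with the tail bound, this gives

$$\mathsf E_{t+1}f\le(1+C/L)\,\mathsf E_tf+C/L^2.$$

Before the first use, the average of $f$ is $\sum_j|g_j(1)|^2=O(1/L)$. Hence $\mathsf E_{L+1}f=O(1/L)$, and

$$\mathbb E_1K_j+1=\frac{\mathsf E_{L+1}|x_j|^2}{|g_j(L+1)|^2}=L|\phi_j(1)|^2+O(\sqrt L).$$

Since $|\phi_j(1)|^2=\alpha^2+w_j$, this is (20). ∎

## Appendix C: Relative entropy of single-use receivers

We prove Proposition 1. In this appendix $\theta=r_1-r_0$ keeps its sign. Expanding (4) gives

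$$D=\left(\tfrac12I+\omega_0\nu_0\dot r^2\right)\delta^2+o(\delta^2). \tag{C1}$$

For a Hermitian trace-class operator $X$ with Fock matrix elements $X_{yy'}$, define

$$\|X\|_\sigma^2=\sum_{y,y'}\frac{2|X_{yy'}|^2}{\sigma(y)+\sigma(y')}\le\|\sigma^{-1/4}X\sigma^{-1/4}\|_2^2.$$

Every measurement $\{M_i\}$ satisfies the Braunstein–Caves inequality [24],

$$\sum_i\frac{(\operatorname{Tr}M_iX)^2}{\operatorname{Tr}M_i\sigma}\le\|X\|_\sigma^2. \tag{C2}$$

To check it in infinite dimensions, set $Y_{yy'}=2X_{yy'}\sqrt{\sigma(y')}/[\sigma(y)+\sigma(y')]$. Then $X=(Y\sigma^{1/2}+\sigma^{1/2}Y^\dagger)/2$ and $\|Y\|_2=\|X\|_\sigma$, so (C2) follows from the Cauchy–Schwarz inequality. It suffices to consider finitely many outcomes, since relative entropy is a supremum over finite partitions.

The operator $\sigma^{-1/4}\rho\,\sigma^{-1/4}$ has a Gaussian coherent-state kernel whose parameters are smooth in $\delta$. At $\delta=0$ it equals the Hilbert–Schmidt operator $\sigma^{1/2}$. Square integrability of a Gaussian is an open condition, so this family is differentiable in Hilbert–Schmidt norm near zero. Thus $\|\rho-\sigma-\delta\dot\rho\|_\sigma=o(\delta)$, where

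$$\dot\rho=\dot\tau+\dot r\,[a^\dagger b^\dagger-ab,\sigma].$$

The diagonal part contributes $I$ to $\|\dot\rho\|_\sigma^2$. The other nonzero elements are

$$\langle j+1,k+1|\dot\rho|j,k\rangle=\dot r\sqrt{(j+1)(k+1)}\,(1-e^{-\omega_0})\,\sigma(j,k)$$

and their transposes. Using $(n_{a,0}+1)(n_{b,0}+1)(1-e^{-\omega_0})=\nu_0$, we obtain

$$\|\dot\rho\|_\sigma^2=I+4\tanh(\omega_0/2)\,\nu_0\dot r^2. \tag{C3}$$

For a given measurement, put $p_i=\operatorname{Tr}M_i\sigma$ and $u_i=\operatorname{Tr}M_i(\rho-\sigma)/p_i$. Its relative entropy is $\sum_ip_i\psi(u_i)$, where $\psi(u)=(1+u)\ln(1+u)-u$. Fix $0<\zeta<1$. We have $\psi(u)\le u^2/[2(1-\zeta)]$ for $u\ge-\zeta$, and $\psi(u)\le u^2$ for all $u\ge-1$.

For small $\delta$, write $\rho-\sigma=\delta X_1+X_2$, where $X_1$ is a fixed finite Fock truncation of $\dot\rho$ and $\|X_2\|_\sigma\le\zeta|\delta|$. Since $\pm X_1\le C\sigma$, the contribution of $\delta X_1$ to $u_i$ is at most $\zeta/2$ in modulus for small $\delta$, uniformly over measurements. Whenever $u_i<-\zeta$, we therefore have $|u_i|\le2|\operatorname{Tr}M_iX_2|/p_i$. Two applications of (C2) give

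$$S_{\rm sep}\le\frac{\|\rho-\sigma\|_\sigma^2}{2(1-\zeta)}+4\zeta^2\delta^2.$$

Letting $\delta\to0$ and then $\zeta\to0$ yields $\limsup S_{\rm sep}/\delta^2\le\|\dot\rho\|_\sigma^2/2$. With (C1), (C3), and Theorem 1, this proves (15).

Finally, as $\bar n_{\rm B}\to0$, Eqs. (2) and (3) give $\omega_0=\ln(1/\bar n_{\rm B})+O(1)$. Up to errors $O(\bar n_{\rm B})$, they also give $\tanh(\omega_0/2)=1$ and

$$I=\frac{\bar n}{(1-\eta_0)[1+(1-\eta_0)\bar n]},\qquad4\nu_0\dot r^2=\frac{\bar n(\bar n+1)}{\eta_0[1+(1-\eta_0)\bar n]}.$$

The sum of these two expressions is $\bar n/[\eta_0(1-\eta_0)]$. Substitution into (15) gives (16). ∎
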